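# An Elementary Analysis of a Dynamic Auction for Substitutes Economies with Indivisibilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence and incentive theorems of Drexl and Kleiner (2015). Agents buy and sell multiple units of indivisible goods. They have quasi-linear preferences, their valuations have finite domains and the single-improvement property, and the endowment is feasible. Two extremal choices show that at any non-equilibrium price some set of goods is overdemanded or underdemanded. This yields existence of equilibrium. For integer valuations, a rounding argument then yields convergence of the price adjustment process and of its singleton-report variant, and convergence of its ascending variant from below to the lowest equilibrium price. It also shows that sincere bidding is an ex post perfect equilibrium of the associated auction, in which participation is mandatory and endless play is penalized. No theorem on discrete convexity, matroids or unimodularity is used.

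**JEL Classification:** C62; D44; D47; D51

**Keywords:** Tâtonnement, Dynamic Auction, Competitive Equilibrium, Single Improvement, Overdemanded Sets

## 1 Introduction

Kelso and Crawford (1982) showed that raising prices in response to excess demand can clear a market for indivisible goods, provided the goods are gross substitutes. Gul and Stacchetti (2000) gave an exact ascending auction for such markets. Ausubel (2006) organized the price adjustment around a Lyapunov function and added payments that make sincere bidding an equilibrium. Drexl and Kleiner (2015), henceforth DK, extended this design to agents who buy or sell many units and need not have free disposal. Their proof draws on four results from Discrete Convex Analysis: the convolution theorem, the conjugacy theorem, the local optimality criterion for $L^\natural$-convex functions, and the description of their slopes by subdifferentials.

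This paper proves DK's main results, their Theorems 2 and 4, directly from the single-improvement property. Their Theorems 1 and 3 come along with them, and we keep their theorem numbers. Valuations have finite domains, the endowment is feasible, and values are integers except in Theorem 1.

The central step is to show by hand that a non-equilibrium price has an overdemanded set, where a dummy good lets us treat underdemand as overdemand. A process that has no such set left is then at an equilibrium. We therefore need not know beforehand that an equilibrium exists, or that local minima of the Lyapunov function are global. The aggregate valuation function never appears. The only outside fact we use is that a feasible and bounded linear program has an optimum, and it is needed only for non-integer valuations.

The closest short proofs are those of Ben-Zwi, Lavi and Newman (2013) and Ben-Zwi (2016). They treat monotone valuations with one unit of each good, and they take the existence of equilibrium as known. Multi-unit treatments use $L^\natural$-convexity (Murota, Shioura and Yang 2016, Murota and Shioura 2026) or polymatroid sums (Eickhoff et al. 2023). Fujishige and Yang (2025) cover the wider class of unimodular demand types. The integrality theorem behind that class has an elementary polyhedral proof due to Murota and Tamura (2023). Our argument needs none of these inputs.

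What is new here is the proof as a whole, and its ingredients have precedents.

- The overdemand criterion goes back to Gul and Stacchetti (2000). Ben-Zwi (2016) gives its two-sided form for single units.
- Lemma 2 is a form of the known closure of M-convex sets under addition, proved in the spirit of the augmenting paths of matroid partition. An extremal proof of that closure also appears in Pomeranz (2026, Proposition 4.12).
- The set constructed in Proposition 1 corresponds to the dependence set of submodular theory (Fujishige 2005). The dummy good is the usual passage from $M^\natural$- to M-convexity (Murota 2003).
- The slope formula in Lemma 4 is due to Ausubel (2006), and Lemma 5 has a single-unit counterpart in Ben-Zwi, Lavi and Newman (2013).
- The half-step queries are DK's. The accounting in Theorem 4 is that of Ausubel and DK.

### Illustration: Passing On a Surplus Unit

Suppose there is one unit each of goods $a$, $b$ and $c$. At the current price one agent wants $a$, a second wants either $a$ or $b$, and a third wants $b$. Start from the aggregate demand $(2,1,0)$ and ask where the surplus demand for $a$ can go. It can stay at $a$ or move to $b$, but it cannot reach $c$. The reachable set $\{a,b\}$ is overdemanded, since every choice of the agents places three units in it. Had the third agent been equally content with $c$, the surplus could have reached $c$ and the market would have cleared. We show that this dichotomy holds in general.

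Sections 2 and 3 set up the economy and the assumption on preferences. Section 4 characterizes equilibrium prices, Section 5 treats price adjustment, and Section 6 treats incentives. Sections 7 and 8 contain applications and a discussion.

## 2 Economy

The set of agents $N$ and the set of goods $G$ are finite. Agent $i$ has a valuation $v_i:\mathbb Z^G\to\mathbb R\cup\{-\infty\}$ whose domain $\operatorname{dom}v_i=\{x: v_i(x)>-\infty\}$ is finite and nonempty. Her utility at price $p$ is $u_i(x,p)=v_i(x)-\langle p,x\rangle$. We write $U_i(p)$ for its maximum, $D_i(p)$ for the set of maximizers, and $D_N(p)=\sum_i D_i(p)$ for the set of their sums.

An *allocation* of the endowment $\bar x\in\mathbb Z^G$ consists of bundles $x^i\in\operatorname{dom}v_i$ with $\sum_i x^i=\bar x$. We assume that $\bar x$ is *feasible*, meaning that an allocation exists. DK state this condition in their Theorem 1. It is implicit in their later theorems, since without it there is no equilibrium.

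**Definition 1.** An allocation and a price $p$ form a *competitive equilibrium* if $x^i\in D_i(p)$ for all $i$. Thus $p$ is an *equilibrium price* if and only if $\bar x\in D_N(p)$.

The Lyapunov function is $h(p)=\langle p,\bar x\rangle+\sum_iU_i(p)$. For every allocation and every price,

$$h(p)-\sum_i v_i(x^i)=\sum_i\big[U_i(p)-u_i(x^i,p)\big]\ge 0, \tag{1}$$

with equality exactly at a competitive equilibrium. Hence $h$ is bounded below, and equilibrium allocations maximize total value. Also, if $q$ is an equilibrium price and $h(r)\le h(q)$, then $r$ is an equilibrium price.

We add a dummy good $0$ and put $G_0=G\cup\{0\}$. Every bundle, including $\bar x$, receives the extra coordinate $x_0=-\sum_{j\in G}x_j$. A vector $p\in\mathbb R^{G_0}$ represents the ordinary prices $(p_j-p_0)_{j\in G}$. Sums over $G_0$ then give the correct cost $\langle p,x\rangle$, and adding a constant to all coordinates of $p$ changes nothing.

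For $S\subseteq G_0$, let $\mathbf 1_S$ be its characteristic vector, let $\mathbf 1_j=\mathbf 1_{\{j\}}$, and let $x(S)=\sum_{j\in S}x_j$. Raising prices on a set containing $0$ amounts to lowering them on its complement. So DK's steps $p\pm\mathbf 1_S$ with $S\subseteq G$ are exactly the steps $p+\mathbf 1_S$ with $S\subseteq G_0$.

## 3 Preferences and Single Improvement

A *swap* replaces $x$ by $x-\mathbf 1_k+\mathbf 1_l$, where $k,l\in G_0$. The dummy good makes adding or dropping a single unit a swap as well. DK state their assumption in two equivalent forms. We use only the second, their Definition 5, and maintain it throughout.

**Assumption 1 (single improvement).** For every agent $i$ and price $p$, if $u_i(y,p)>u_i(x,p)>-\infty$, then some swap $x'=x-\mathbf 1_k+\mathbf 1_l$ satisfies $u_i(x',p)>u_i(x,p)$, where

$$k\in\{j\in G:x_j>y_j\}\cup\{0\},\qquad l\in\{j\in G:x_j<y_j\}\cup\{0\}.$$

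Necessarily $k\ne l$, so $x'$ is strictly closer to $y$ than $x$ is, in the norm $\|z\|=\sum_{j\in G}|z_j|$. The gain from a swap depends on prices through

$$u_i(x',q)-u_i(x,q)=u_i(x',p)-u_i(x,p)+(q-p)_k-(q-p)_l. \tag{2}$$

**Lemma 1.** *Let $x,y\in D_i(p)$ and $S\subseteq G_0$ with $x(S)>y(S)$. Then there are $k\in S$ and $l\notin S$ such that $x-\mathbf 1_k+\mathbf 1_l$ lies in $D_i(p)$ and is strictly closer to $y$ than $x$ is.*

*Proof.* Choose $\delta>0$ smaller than every positive value of $U_i(p)-u_i(\cdot,p)$. At the price $p+\delta\mathbf 1_S$, the agent strictly prefers $y$ to $x$. Assumption 1 and (2) give a swap $x'=x-\mathbf 1_k+\mathbf 1_l$, closer to $y$, with

$$\big[u_i(x',p)-U_i(p)\big]+\delta\big[\mathbf 1_S(k)-\mathbf 1_S(l)\big]>0.$$

The first bracket is either $0$ or less than $-\delta$, and the second is $-1$, $0$ or $1$. So the first is $0$ and the second is $1$. □

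## 4 Competitive Equilibrium

We first pass from one agent to the market. The idea is to hand a surplus unit from agent to agent until it can go no further.

**Lemma 2.** *Let $x,y\in D_N(p)$ and $j\in G_0$ with $x_j>y_j$. Then there is $k\in G_0$ with $x_k<y_k$ and $x-\mathbf 1_j+\mathbf 1_k\in D_N(p)$.*

*Proof.* Write $y=\sum_i y^i$ with $y^i\in D_i(p)$. Consider all choices of $z^i\in D_i(p)$ whose sum has the form $z=x-\mathbf 1_j+\mathbf 1_k$ for some $k\in G_0$. Such choices exist because $k=j$ is allowed. Take one that minimizes $\sum_i\|z^i-y^i\|$.

If $z_k>y_k$, then $z^i_k>y^i_k$ for some $i$. Lemma 1 with $S=\{k\}$ replaces $z^i$ by a demanded bundle $z^i-\mathbf 1_k+\mathbf 1_l$ closer to $y^i$. The new sum is $x-\mathbf 1_j+\mathbf 1_l$, which contradicts minimality. Hence $z_k\le y_k$. Since $x_j>y_j$, this forces $k\neq j$, and then $x_k=z_k-1<y_k$. □

The *excess demand* for $S\subseteq G_0$ is

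$$e(p,S)=\min_{y\in D_N(p)}y(S)-\bar x(S)=\sum_i\min_{y\in D_i(p)}y(S)-\bar x(S).$$

We call $S$ *overdemanded* if $e(p,S)>0$. When $0\in S$, this says that the goods outside $S$ are underdemanded.

**Proposition 1.** *For any $\bar x\in\mathbb Z^G$, feasible or not, $\bar x\in D_N(p)$ if and only if no $S\subseteq G_0$ is overdemanded at $p$.*

*Proof.* If $\bar x\in D_N(p)$, then $e(p,S)\le0$ for all $S$. Suppose $\bar x\notin D_N(p)$, and choose $x\in D_N(p)$ to minimize the total surplus $\sum_{k\in G_0}\max(x_k-\bar x_k,0)$. The coordinates of $x-\bar x$ sum to zero, so $x_j>\bar x_j$ for some $j\in G_0$. Let

$$S=\{k\in G_0:\ x-\mathbf 1_j+\mathbf 1_k\in D_N(p)\}.$$

Then $j\in S$. No $k\in S$ has $x_k<\bar x_k$, because that swap would reduce the total surplus. Therefore $x(S)>\bar x(S)$, and it remains to show that $y(S)\ge x(S)$ for all $y\in D_N(p)$.

Suppose $y(S)<x(S)$, and decompose $x$ and $y$ into demanded bundles. Some agent has $y^i(S)<x^i(S)$, so Lemma 1 gives $k\in S$ and $l\notin S$ with $x-\mathbf 1_k+\mathbf 1_l\in D_N(p)$. Here $k\ne j$, since $l\notin S$. The two aggregate demands

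$$x-\mathbf 1_k+\mathbf 1_l\qquad\text{and}\qquad x-\mathbf 1_j+\mathbf 1_k$$

differ by $\mathbf 1_j+\mathbf 1_l-2\cdot\mathbf 1_k$. The first exceeds the second at $j$ and falls short of it only at $k$. Lemma 2 therefore lets us swap $j$ for $k$ in the first, which gives $x-\mathbf 1_j+\mathbf 1_l\in D_N(p)$. Thus $l\in S$, a contradiction. □

**Theorem 1.** *Under Assumption 1, every feasible endowment admits a competitive equilibrium.*

*Proof.* The function $h$ is a maximum of finitely many affine functions and is bounded below. Minimizing it is a linear program, so it has a minimizer $p$. For small $\delta>0$, bundles outside $D_i(p)$ remain suboptimal at $p+\delta\mathbf 1_S$, and hence $h(p+\delta\mathbf 1_S)=h(p)-\delta\,e(p,S)$. So no set is overdemanded at $p$, and Proposition 1 applies. □

## 5 Tâtonnement

In the rest of the paper, all finite values of the $v_i$ are integers. A swap that improves utility at an integer price then improves it by at least one.

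**Lemma 3.** *Let $p$ be an integer price, and let $q$ be a price such that any two coordinates of $q-p$ differ by less than $1$. Then $D_i(q)\subseteq D_i(p)$. In particular, if $q$ is an equilibrium price, so is $\lfloor q\rfloor$.*

*Proof.* If $x\in\operatorname{dom}v_i\setminus D_i(p)$, Assumption 1 gives a swap that gains at least $1$ at $p$. By (2) its gain at $q$ is still positive, so $x\notin D_i(q)$. □

**Lemma 4.** *Let $p$ be an integer price, $S\subseteq G_0$ and $x\in D_i(p+\frac12\mathbf 1_S)$. Then $x\in D_i(p)\cap D_i(p+\mathbf 1_S)$ and*

$$U_i(p)-U_i(p+\mathbf 1_S)=x(S)=\min_{y\in D_i(p)}y(S).$$

*Proof.* Lemma 3 gives both memberships, and they give the first equality. Every $y\in D_i(p)$ satisfies $U_i(p)-y(S)=u_i(y,p+\mathbf 1_S)\le U_i(p+\mathbf 1_S)$, which gives the second. □

Summing over agents, we obtain for integer $p$

$$h(p)-h(p+\mathbf 1_S)=e(p,S). \tag{3}$$

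The steepest descent of $h$ can thus be read from the demand sets, and DK's first algorithm takes the following form.

> **Algorithm 1.** Start at any integer price $p$. While some $S\subseteq G_0$ is overdemanded, choose $S$ to maximize $e(p,S)$ and replace $p$ by $p+\mathbf 1_S$.

**Proposition 2.** *Any process that starts at an integer price and repeatedly adds $\mathbf 1_S$ for an overdemanded set $S$ makes finitely many steps. If it stops only when no subset of $G_0$ is overdemanded, it stops at an equilibrium price.*

*Proof.* By (3), each step lowers $h$ by at least $1$, and by (1), $h$ is bounded below. The second claim is Proposition 1. □

### Monotone Convergence

The *ascending version* of Algorithm 1 considers only sets $S\subseteq G$. It raises prices on an inclusion-minimal maximizer of $e(p,\cdot)$ among these sets, and it stops when none of them is overdemanded. Its analysis rests on one fact: making other goods dearer cannot reduce the excess demand for a set.

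**Lemma 5.** *If $p\le q$ are vectors in $\mathbb Z^{G_0}$ that agree on $A\subseteq G_0$, then $e(p,A)\le e(q,A)$.*

*Proof.* By induction we may assume $q=p+\mathbf 1_l$ with $l\notin A$. Choose $x^i\in D_i(p+\frac12\mathbf 1_{A\cup\{l\}})$. By Lemma 4, $x^i$ is demanded both at $p$ and at $q+\mathbf 1_A$. The latter gives $U_i(q)\ge u_i(x^i,q)=U_i(q+\mathbf 1_A)+x^i(A)$. Using (3),

$$e(p,A)\le\sum_ix^i(A)-\bar x(A)\le h(q)-h(q+\mathbf 1_A)=e(q,A).\qquad\square$$

In the next three statements, the current price and all equilibrium prices are normalized so that good $0$ has price zero.

**Lemma 6.** *Let $q$ be an integer equilibrium price. If the ascending version chooses $S$ at a price $p\le q$, then $p+\mathbf 1_S\le q$.*

*Proof.* Let $A=\{j\in S:p_j=q_j\}$ and $r=p+\mathbf 1_{S\setminus A}$. Then $r\le q$ with equality on $A$, so $e(r,A)\le e(q,A)\le0$. By (3),

$$e(p,S)=e(p,S\setminus A)+e(r,A)\le e(p,S\setminus A).$$

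Since $S$ is a minimal maximizer, $A$ is empty. □

**Lemma 7.** *If the ascending version stops at a price $p$ that lies weakly below every integer equilibrium price, then $p$ is an equilibrium price.*

*Proof.* Integer equilibrium prices exist by Proposition 2. Choose one, $q$, that minimizes $\sum_j(q_j-p_j)$. Suppose $m=\max_j(q_j-p_j)\ge1$, and let $A\subseteq G$ be the set where this maximum is attained. The vector $r=q-\mathbf 1_A$ satisfies $r\le p+(m-1)\mathbf 1_{G_0}$, with equality on $A$. Adding a constant to all prices does not affect demand, so (3), Lemma 5 and the stopping rule give

$$h(r)-h(q)=e(r,A)\le e(p,A)\le0.$$

By (1), $r$ is an equilibrium price, contrary to the choice of $q$. Hence $q=p$. □

**Theorem 2.** *Let valuations be integer-valued and satisfy Assumption 1, and let $\bar x$ be feasible. From every integer starting price, Algorithm 1 reaches an equilibrium price in finitely many steps. If the starting price lies weakly below every equilibrium price, the ascending version reaches the lowest equilibrium price in finitely many steps.*

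*Proof.* Proposition 2 gives the first claim and shows that the ascending version stops. By Lemmas 6 and 7, its final price $p$ is an equilibrium price lying weakly below every integer equilibrium price. For an arbitrary equilibrium price $q$, Lemma 3 then gives $p\le\lfloor q\rfloor\le q$. □

### Singleton Demand Reports

Let $d(p)$ be an arbitrary element of $D_N(p)$, obtained by asking each agent for one optimal bundle. In our notation, DK's second algorithm reads as follows.

> **Algorithm 2.** Start at any integer price $p$. Try in turn the sets $S\subseteq G_0$ with $d(p)(S)>\bar x(S)$. If one of them also satisfies $d(p+\frac12\mathbf 1_S)(S)>\bar x(S)$, replace $p$ by $p+\mathbf 1_S$ and begin again. If none does, stop.

**Theorem 3.** *Let valuations be integer-valued and satisfy Assumption 1, and let $\bar x$ be feasible. From every integer starting price, Algorithm 2 reaches an equilibrium price in finitely many steps.*

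*Proof.* By Lemma 4, a set passes the second test exactly when it is overdemanded. Every overdemanded set also passes the first test, because $d(p)\in D_N(p)$. Proposition 2 applies. □

## 6 Incentive Compatibility

Participation in DK's auction is mandatory. In period $t$ the auctioneer announces an integer price $p(t)$, and each agent reports a set of bundles $B^i(t)$. The auctioneer computes excess demands with these reports in place of the demand sets.

If some set is overdemanded according to the reports, she chooses $S(t)$ as in Algorithm 1 and sets $p(t+1)=p(t)+\mathbf 1_{S(t)}$. If instead $\bar x=\sum_ix^i$ for some $x^i\in B^i(t)$, the auction ends at $T=t$. Agent $i$ then receives $x^i$ and pays

$$a_i=\sum_{t<T}\ \sum_{n\ne i}\ \min_{x\in B^n(t)}x(S(t))\;-\;\langle p(T),\bar x-x^i\rangle.$$

Her payoff is $v_i(x^i)-a_i$. Endless play gives everyone $-\infty$.

Insincere reports may be empty or infinite, or may produce neither an overdemanded set nor market clearing. DK leave these cases open. We let such a period pass with no price change and no contribution to payments.

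An agent bids *sincerely* if she reports $D_i(p(t))$. Sincere bidding is an *ex post perfect equilibrium* if, for every admissible profile of valuations and after every history, it is a best response to sincere bidding by the others from then on.

**Theorem 4.** *Let valuations be integer-valued and satisfy Assumption 1, and let $\bar x$ be feasible. Then sincere bidding is an ex post perfect equilibrium of this auction, and it leads to an allocation of maximal total value.*

*Proof.* Fix a history leading to period $\tau$, and let all agents other than $i$ be sincere from $\tau$ on. Consider any behavior of $i$ under which the auction ends, say at $T$. The terms of $a_i$ with $t<\tau$ add up to a constant $c$. By Lemma 4, the terms with $\tau\le t<T$ telescope to

$$\sum_{n\ne i}\big[U_n(p(\tau))-U_n(p(T))\big].$$

For $n\ne i$ we have $x^n\in D_n(p(T))$, so $U_n(p(T))+\langle p(T),x^n\rangle=v_n(x^n)$. Since $\bar x-x^i=\sum_{n\neq i}x^n$, the payoff of $i$ is

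$$\sum_{n\in N}v_n(x^n)-c-\sum_{n\ne i}U_n(p(\tau)).$$

Only the first sum depends on what $i$ does from $\tau$ on. If she is sincere, Theorem 2, applied from $p(\tau)$, shows that the auction ends at a competitive equilibrium. By (1), this maximizes the first sum. □

**Remark.** DK mention an analogous auction based on Algorithm 2. It can be completed as follows. When the price moves by $\mathbf 1_S$, compute payments from the bundles just reported at $p+\frac12\mathbf 1_S$. When the algorithm stops at $p$, hold a closing period in which each agent $n$ names one bundle $d^n_S$ at each price $p+\frac12\mathbf 1_S$, $S\subseteq G_0$. Put

$$B^n=\{x:\ x(S)\ge d^n_S(S)\text{ for all }S\subseteq G_0\}.$$

For a sincere agent, $B^n=D_n(p)$. This follows from Lemma 4 and from Proposition 1, applied to that agent alone with endowment $x$. End the auction if the sets $B^n$ allow market clearing, and otherwise restart Algorithm 2 at $p$.

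After any history, sincere play ends at an equilibrium with at most one restart. The payoff computation above is unchanged, so Theorem 4 holds for this auction too. The closing period requires exponentially many reports in $|G|$.

## 7 Applications

Nothing above requires free disposal or nonnegative quantities. In their Section 7, DK show that the substitutes and complements model of Sun and Yang (2006) and the trading networks of Hatfield et al. (2013) satisfy Assumption 1 after suitable sign changes. Given those reductions, our proofs cover both models whenever the endowment is feasible, with integer valuations for Theorems 2–4.

Lemma 6 uses only that $e(p,S)>e(p,S')$ for every proper subset $S'$ of $S$. The ascending process may therefore raise prices on any nonempty set with this property, such as a minimal overdemanded set, until no subset of $G$ is overdemanded. With integer valuations and an integer start weakly below all equilibrium prices, it still ends at the lowest one. This recovers the convergence theorem for excess-demand sets of Murota and Shioura (2026, Theorem 3.3).

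## 8 Discussion

Assumption 1 enters the argument in two places. Lemma 1 applies it to a small price change and leads to market clearing. Lemma 3 applies it at an integer price and leads to the unit steps and the payments.

Only Lemma 1 uses the requirement that the improving swap move toward the better bundle, and this requirement cannot be dropped. Take two goods, endowment $(0,0)$ and one agent. She assigns value $0$ to the six bundles $\pm(1,0)$, $\pm(0,1)$, $\pm(1,-1)$, value $-1$ to the origin, and value $-\infty$ to everything else. The six bundles are the vertices of a convex hexagon, and each is one swap away from its two neighbors and from the origin. So at any price, every suboptimal bundle in her domain can be improved by some swap. Yet the origin is never demanded, and there is no equilibrium.

The argument gives no new bounds on running time. It also relies on the fact that two consecutive swaps, from $j$ to $k$ and from $k$ to $l$, combine into one. We do not claim that it extends to all unimodular demand types.
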